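# STEPWISE LIPSCHITZIAN FUNCTIONS AND THE LIMITS OF THE SUM RULE IN LOCALLY CONVEX SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

R. T. Rockafellar's rule for the Clarke subgradients of a sum applies in every locally convex space, but requires one summand to be directionally Lipschitzian. This requirement has since been removed in finite dimensions and much weakened in Banach spaces. We determine how far it can be weakened in its original setting.

For summands lower semicontinuous at the given point, the subderivative form of the rule is proved under a weaker hypothesis, which allows a bounded number of steps in finitely many directions. This hypothesis is also necessary, if the other summand may depend on additional variables. In separable metrizable non-normable spaces it is necessary without additional variables, for functions lower semicontinuous in one continuous seminorm, apart from a degenerate case. For lower semicontinuous, subdifferentially regular functions it reduces to Rockafellar's hypotheses. Finally, a metrizable locally convex space admits Clarke's multiplier rule for closed sets and one linear equation if and only if it is a Banach space.

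## 1. Introduction

Suppose $f$ is an extended-real-valued function on a real Hausdorff locally convex space $E$, and $f(x)$ is finite. The *subderivative* of $f$ at $x$ is

$$f^\uparrow(x;y)=\sup_{Y\in\mathcal N(y)}\ \limsup_{(x',\alpha')\downarrow_f x,\ t\downarrow0}\ \inf_{y'\in Y}\frac{f(x'+ty')-\alpha'}{t},\tag{1.1}$$

where $\mathcal N(y)$ is the family of neighbourhoods of $y$, and $(x',\alpha')\downarrow_f x$ means convergence to $(x,f(x))$ within $\operatorname{epi}f$. The elements of $E^*$ majorized by $f^\uparrow(x;\cdot)$ form the subgradient set $\partial f(x)$.

We use the following facts from [**10**]. The subderivative is sublinear and lower semicontinuous (l.s.c.), so

$$D_f=\{y\mid f^\uparrow(x;y)<\infty\}$$

is a convex cone containing $0$. Either $f^\uparrow(x;0)=-\infty$ and $\partial f(x)$ is empty, or $\partial f(x)$ is non-empty and has $f^\uparrow(x;\cdot)$ as its support function. The subderivative of an indicator $\psi_C$ is the indicator of the Clarke tangent cone $T_C(x)$, a closed convex cone whose polar is denoted by $N_C(x)$.

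Rockafellar [**9**, Theorem 2] derived the inclusion $\partial(f+g)(x)\subset\partial f(x)+\partial g(x)$ by way of

$$(f+g)^\uparrow(x;y)\leqslant f^\uparrow(x;y)+g^\uparrow(x;y)\quad\text{for all }y\tag{1.2}$$

(with $\infty-\infty=\infty$). He made two assumptions. The first is that $g$ is *directionally Lipschitzian* at $x$, meaning that some $y$ satisfies

$$\limsup_{(x',\alpha')\downarrow_g x,\ y'\to y,\ t\downarrow0}\frac{g(x'+ty')-\alpha'}{t}<\infty.\tag{1.3}$$

The set of such $y$ is then $\operatorname{int}D_g$ [**10**, Theorem 3]. The second is

$$D_f\cap\operatorname{int}D_g\neq\emptyset.\tag{1.4}$$

When $\operatorname{int}D_g\ne\emptyset$, this is equivalent to

$$D_f-D_g=E.\tag{1.5}$$

Later improvements have restricted the space. Ward and Borwein [**11**] showed that (1.5) alone suffices for l.s.c. functions on $\mathbf R^n$. In Banach spaces the directionally Lipschitzian property can be replaced by compactness conditions, which go back to Borwein and Strojwas [**3**], or by uniform transversality. See Jourani and Thibault [**7**], and Bivas, Krastanov and Ribarska [**2**]. In general locally convex spaces we know of no previous weakening of the two assumptions. Ioffe's rule for approximate subgradients in such spaces [**6**] also uses a directionally Lipschitzian summand.

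We ask what must be assumed about $g$ in order that (1.2) hold for every l.s.c. $f$ such that $D_f$ contains a given cone $P$. The answer is the property of being *stepwise Lipschitzian along $P$*, introduced in § 2. It is sufficient in every locally convex space, for summands l.s.c. at $x$ (§ 3). It is necessary in every such space if $f$ may depend on variables that $g$ ignores (§ 4). Such variables occur already in the derivation of the chain rule in [**9**], and in view of [**11**] a converse for all spaces cannot do without them.

They can be avoided when $E$ is separable, metrizable and non-normable, $g$ is l.s.c. in one continuous seminorm, and $P\cap D_g\ne\{0\}$ (§ 5). This applies, for example, to functionals on $C^\infty[0,1]$ that are l.s.c. in some $C^k$-norm.

In § 6 we show that for l.s.c. subdifferentially regular functions the new property is equivalent to Rockafellar's two assumptions. The last section takes up equality constraints, which were left aside in [**9**, § 7].

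## 2. Stepwise Lipschitzian functions

Neighbourhoods of $0$ are taken to be convex and balanced, and cones are convex and contain $0$. Given a non-empty finite set $K\subset E$, a neighbourhood $V$ of $0$, and $t>0$, put

$$(S_tg)(w)=\inf_{k\in K,\ 0\leqslant s\leqslant t}\ \sup_{v\in V}\,g(w+s(k+v)).\tag{2.1}$$

One chooses a *step* $(k,s)$, and an opponent adds an *error* $v$. The iterates $S_t^Ng$ are a backward recursion of the kind used in pursuit games [**8**].

Taking $s=0$ shows that $S_tg\leqslant g$. Also, $S_t^Ng$ can only decrease when $K$, $t$ or $N$ is enlarged or $V$ is reduced. Two further consequences of (2.1) will be used repeatedly.

(2.2) If $S_t^jg(w)<\mu$, some step gives $S_t^{j-1}g(w+s(k+v))<\mu$ for every $v\in V$.

(2.3) If $S_t^jg(w)>\mu$, every step admits a $v\in V$ with $S_t^{j-1}g(w+s(k+v))>\mu$.

Let $g(x)$ be finite and let $P$ be a cone. We call $g$ *stepwise Lipschitzian at $x$ along $P$* (in $N$ steps) if there exist $K\subset P$, $V$, $N\geqslant1$, $M\geqslant0$ and $\delta>0$ such that

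$$S_t^Ng(x'+tv)<\alpha'+Mt\tag{2.4}$$

whenever

$$x'\in x+V,\quad\alpha'\geqslant g(x'),\quad|\alpha'-g(x)|\leqslant\delta,\quad0<t\leqslant\delta,\quad v\in V.\tag{2.5}$$

If the property fails, then for every choice of $K\subset P$, $V$, $N$, $M$, $\delta$ there is a *witness*: a quadruple $(x',\alpha',t,v)$ satisfying (2.5) and $S_t^Ng(x'+tv)>\alpha'+Mt$. For witnesses we take $M=1$ unless another value is specified.

PROPOSITION 1. *Let $g=\min\{g_1,\dots,g_m\}$, where each $g_i$ is directionally Lipschitzian at $x$, $g_i(x)=g(x)$, and $P\cap\operatorname{int}D_{g_i}\ne\emptyset$. Then $g$ is stepwise Lipschitzian at $x$ along $P$, in one step.*

*Proof.* Let $K$ contain one vector $y_i$ from each intersection. A point $(x',\alpha')\in\operatorname{epi}g$ lies in some $\operatorname{epi}g_i$. Take the step $(y_i,t)$ and apply (1.3) to $g_i$.

The case $m=1$ is Rockafellar's. The case $m=2$ includes the indicator of $\{(a,b,w)\in\mathbf R^2\times E\mid ab\geqslant0\}$, which is not directionally Lipschitzian at $0$. Each additional step enlarges the class again.

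PROPOSITION 2. *For every $N\geqslant2$ there is a closed set $Z\subset\mathbf R$ whose indicator is stepwise Lipschitzian at $0$ along $\mathbf R$ in $N$ steps, but not in $N-1$.*

*Proof.* For $n\geqslant1$, call $I_n=[2^{-n},2^{1-n}]$ an interval of stage $0$. For $j=1,\dots,N$, divide each interval of stage $j-1$ in $I_n$ into $2n+1$ equal parts, of length $l_j=2^{-n}(2n+1)^{-j}$. The odd-numbered parts are the intervals of stage $j$. The interiors of the others are the *gaps* of stage $j$. Let $Z$ be the complement in $\mathbf R$ of all the gaps.

Take $K=\{-1,1\}$ and $V=[-\frac13,\frac13]$. Suppose $w$ lies in a gap of stage $j$, at distance $d\leqslant t/3$ from $Z$. A step of length $3d/2$ towards the nearer endpoint displaces $w$ by an amount in $[d,2d]$. The new point lies in $Z$, or in a gap of later stage within distance $d$ of $Z$. Thus $N$ steps suffice.

Now let $K\subset[-b,b]$ and $V=[-a,a]$ be arbitrary, with $a,b>0$, and let $n$ be large. Start at the midpoint $w$ of a gap of stage $1$ nearest the centre of $I_n$, with $t=l_1/(2a)$. Then $w=x'+tv$ as in (2.5), and all points reachable in $N$ steps lie in $I_n$.

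Suppose the present distance from $Z$ is at least $l_j/2$, where $1\leqslant j<N$. The opponent can keep it at least $l_{j+1}/2$ after the next step. If $s\leqslant l_j/(4b)$, the error $0$ does this. Otherwise the possible landing points fill an interval longer than $3l_{j+1}$. This contains two adjacent cells of the partition of $I_n$ of mesh $l_{j+1}$. One of them has its interior in a gap, and the opponent chooses its midpoint. Hence $S_t^{N-1}\psi_Z(w)=\infty$.

## 3. The sum of two functions

The proof of sufficiency rests on the fact that a tangent direction can be followed any prescribed finite number of times.

LEMMA 1. *Let $f^\uparrow(x;y)<\beta<\infty$, let $U\in\mathcal N(0)$, and let $X'$ be a neighbourhood of $(x,f(x))$. There exist a neighbourhood $X$ of $(x,f(x))$ and $\lambda>0$ such that, for every $(w,\alpha)\in X\cap\operatorname{epi}f$ and $s\in[0,\lambda]$, some $u\in U$ satisfies*

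$$(w+s(y+u),\ \alpha+s\beta)\in X'\cap\operatorname{epi}f.$$

*Proof.* Reduce $U$, and take $X$ and $\lambda$ so small that all points of this form lie in $X'$. Then reduce $X$ and $\lambda$ further by means of (1.1), with $Y=y+U$.

THEOREM 1. *Let $f$ and $g$ be finite and l.s.c. at $x$, and let $g$ be stepwise Lipschitzian at $x$ along $D_f$. Then* (1.2) *holds, and*

$$\partial(f+g)(x)\subset\operatorname{cl}^*[\partial f(x)+\partial g(x)].\tag{3.1}$$

*The weak\* closure may be omitted if one of the two subderivatives is bounded above near a point where the other is less than $\infty$.*

*Proof.* Let $K,V,N,M,\delta$ be as in (2.4), and choose $\gamma\geqslant0$ exceeding $f^\uparrow(x;k)$ for all $k\in K$. It is enough to consider $y\in D_f\cap D_g$. Fix real numbers $\beta_1>f^\uparrow(x;y)$, $\beta_2>g^\uparrow(x;y)$, $\varepsilon>0$, and $U\in\mathcal N(0)$. Choose $\sigma\in(0,1]$ and then $U'\in\mathcal N(0)$ with

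$$\sigma NK\subset\tfrac12U,\qquad\sigma(M+N\gamma)\leqslant\varepsilon,\qquad(N+1)U'\subset\tfrac12U,\qquad2U'\subset\sigma V.$$

Put $X_N=E\times\mathbf R$. Lemma 1 supplies neighbourhoods $X_{N-1},\dots,X_0$ of $(x,f(x))$ with the following property. From any point of $X_{j-1}\cap\operatorname{epi}f$, every sufficiently short step $(k,s)$ admits an error in $U'$ leading into $X_j\cap\operatorname{epi}f$, the height rising by $s\gamma$.

Let $(x',\alpha')\downarrow_{f+g}x$ and $t\downarrow0$. Put $\alpha_1=f(x')$ and $\alpha_2=\alpha'-\alpha_1$. Lower semicontinuity at $x$ gives $(x',\alpha_1)\downarrow_fx$ and $(x',\alpha_2)\downarrow_gx$. By Lemma 1 there eventually exist $w_0,x''\in x'+t(y+U')$ such that

$$(w_0,\alpha_1+t\beta_1)\in X_0\cap\operatorname{epi}f,$$

while $(x'',\alpha_2+t\beta_2)$ meets the first three conditions of (2.5). Since $w_0\in x''+\sigma tV$, we have

$$S^N_{\sigma t}g(w_0)<\mu:=\alpha_2+t\beta_2+M\sigma t.$$

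Now take $N$ steps from $w_0$. Choose each step by (2.2), and each error in $U'\subset V$ by the property of the sets $X_j$. The final point satisfies

$$w_N\in x'+t(y+U),\qquad g(w_N)<\mu,\qquad f(w_N)\leqslant\alpha_1+t\beta_1+N\sigma t\gamma.$$

Thus $(f+g)(w_N)\leqslant\alpha'+t(\beta_1+\beta_2+\varepsilon)$, which proves (1.2).

If $\partial f(x)$ or $\partial g(x)$ is empty, (1.2) at $y=0$ shows that $\partial(f+g)(x)$ is empty. Otherwise (3.1) follows by comparing support functions. The last assertion follows from the convex sum rule [**9**, (1.3)], applied to the two subderivatives at $0$.

REMARK. Semicontinuity at $x$ is not listed in [**9**, Theorem 2], but it cannot simply be omitted there either. On $\mathbf R^2$, let $f(a,b)$ be $0$ for $b=0$ and $1+a$ otherwise, and let $g(a,b)$ be $-1$ for $a>0$ and $0$ otherwise. At $x=0$ the vector $y=(1,0)$ satisfies (1.3), and both terms on the right of (1.2) are at most $0$. The points $x'=(\varepsilon,\varepsilon)$, with $t=\varepsilon^2$, show that the left side is positive.

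## 4. Necessity in arbitrary spaces

For a locally convex space $W$, write $\tilde g(w,w')=g(w)$ on $E\times W$, and $\bar x=(x,0)$.

THEOREM 2. *Suppose $g$ is finite at $x$ and is not stepwise Lipschitzian there along $P$. Then there exist a complete locally convex space $W$, a closed set $C\subset E\times W$ containing $\bar x$, and a vector $e\in\{0\}\times W$ such that*

$$T_C(\bar x)\supset(P\times\{0\})\cup\{e\},\qquad(\psi_C+\tilde g)^\uparrow(\bar x;e)=\infty.\tag{4.1}$$

*Thus* (1.2) *fails for $\psi_C$ and $\tilde g$, and so does* (3.1) *if $\partial g(x)\neq\emptyset$. When $E$ is separable and metrizable, one may take $W=\mathbf R^{\mathbf N}$.*

*Proof.* Let $I$ consist of the triples $i=(K_i,V_i,N_i)$ with $0\in K_i\subset P$ and $N_i\geqslant2$, directed by enlarging $K_i$ and $N_i$ and reducing $V_i$. We need points $\pi_i\to0$ in a space $W_1$ with a continuous seminorm $r$, such that

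(a) $r(\pi_i-\pi_{i'})\geqslant\frac12r(\pi_i)>0$ for $i'\neq i$;

(b) for each $i_0$, some neighbourhood of $0$ contains $\pi_i$ only if $i\geqslant i_0$.

Take $W_1=\ell^1(I)\times\mathbf R^I$, with $r$ the norm of the first factor. Let $\pi_i$ consist of $N_i^{-1}$ times the $i$th unit vector and the characteristic function of $\{i'\mid i'\not\leqslant i\}$.

If $E$ is separable and metrizable, use instead an increasing sequence of triples with $N_n=n$, with $\bigcup K_n$ dense in $P$, and with $(V_n)$ a base at $0$. Then $W_1=\mathbf R$ and $\pi_n=2^{-n}$ will do. In either case put

$$W=\mathbf R\times W_1\times\mathbf R^{\mathbf N},\qquad e=(0,1,0,0).$$

Fix $i$. Take a witness $(x_i,\alpha_i,t_i,v_i)$ for $K_i$, $V_i/(7N_i)$, $N_i$ and $\delta=\min\{1/N_i,r(\pi_i)\}$. Let $S$ be the corresponding operator $S_{t_i}$, and put $\tau_i=t_i/(3N_i)$. For $0\leqslant j\leqslant N_i$, let $B_j\subset E\times\mathbf R$ be the union of $E\times(3\tau_i,\infty)$ with the set of points

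$$\bigl(w-(1-\tau/\tau_i)^+t_iv_i,\ \tau\bigr),\qquad\tau\geqslant0,\quad S^jg(w)>\alpha_i+t_i.\tag{4.2}$$

Then $(x_i,0)\in B_{N_i}$. We claim that for $\zeta\in B_j$, $j\geqslant1$, $k\in K_i$, $c\in\{0,1\}$ and $s>0$,

$$\zeta+s(k+u,\ c+1/N_i)\in B_{j-1}\quad\text{for some }u\in V_i.\tag{4.3}$$

If $s>t_i$, or the last coordinate of $\zeta$ exceeds $3\tau_i$, take $u=0$. Otherwise apply (2.3) to the point $w$ in (4.2), obtaining an error $v$. Since $\tau$ increases by at most $2s$, the required $u$ is $v+\theta v_i$ with $0\leqslant\theta\leqslant2t_i/\tau_i=6N_i$. It therefore lies in $V_i$.

Starting from the node $((x_i,0),N_i)$, choose for every node $(\zeta,j)$ with $j\geqslant1$ one successor of rank $j-1$ as in (4.3), for each $k$, $c$ and rational $s>0$. Enumerate the resulting nodes as $(\zeta_m,j_m)$, $m=1,2,\dots$. With $e_0,e_1,\dots$ the unit vectors of $\mathbf R^{\mathbf N}$, put

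$$C_i=\{(\zeta_m,\pi_i,me_{j_m})\mid m\geqslant1\}.$$

This set is closed, because $j_m\leqslant N_i$ makes the family $(me_{j_m})$ locally finite. Let $C$ be the union of all the $C_i$ with the subspace $C_*$ on which $r$ vanishes. By (a), each point outside $C_*$ has a neighbourhood meeting at most one $C_i$. Hence $C$ is closed.

Let $\kappa=(k,c,0,0)$, with $k\in\bigcup K_i$ and $c\in\{0,1\}$, and let $U$ be a neighbourhood of $0$. Choose $i_0$ and $J$ so that, for $i\geqslant i_0$, we have $k\in K_i$ and

$$V_i\times[0,1/N_i]\times\{0\}\times\{l\mid l_0=\dots=l_J=0\}\subset\tfrac12U.$$

By (b), a point of $C$ near $\bar x$ either lies in $C_*$ or comes from a node with $i\geqslant i_0$ and rank at least $J+2$. In the first case it can be moved along $\kappa$ exactly. In the second it has a successor displaced by an element of $s'(\kappa+\frac12U)$, for every rational $s'>0$. For any $s>0$, a rational $s'$ slightly below $s$ puts this displacement in $s(\kappa+U)$. Thus $\kappa\in T_C(\bar x)$, which gives the first part of (4.1).

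The initial points $\bar x_i$ of the sets $C_i$ satisfy $(\bar x_i,\alpha_i)\downarrow_{\psi_C+\tilde g}\bar x$. Let

$$Y=\{(y,c,\pi,l)\mid|c-1|\leqslant\tfrac12,\ r(\pi)\leqslant1\}.$$

Since $2\tau_i<\frac12r(\pi_i)$, a point of $C\cap(\bar x_i+2\tau_iY)$ must lie in $C_i$. It has $\tau_i\leqslant\tau\leqslant3\tau_i$, so (4.2) gives $\tilde g>\alpha_i+t_i$ there. The quotient in (1.1) is thus at least $t_i/(2\tau_i)=3N_i/2$, proving (4.1). Since $\tilde g^\uparrow(\bar x;e)\leqslant0$, (1.2) fails.

Finally, base points in $E\times\{0\}\subset C$ show that $(\psi_C+\tilde g)^\uparrow(\bar x;0)\geqslant g^\uparrow(x;0)$. If $\partial g(x)\ne\emptyset$, the left side of (3.1) is therefore non-empty, and by (4.1) its values at $e$ are unbounded above. Every element of the right side is non-positive at $e$.

COROLLARY. *Let $g$ be finite and l.s.c. at $x$. Then $g$ is stepwise Lipschitzian at $x$ along $P$ if and only if, for every locally convex $W$,* (1.2) *holds at $\bar x$ for $\tilde g$ and every l.s.c. $f$ on $E\times W$ that is finite at $\bar x$ and has $D_f\supset P\times\{0\}$.*

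*Proof.* Property (2.4) passes to $\tilde g$, with $K\times\{0\}$ and $V\times W$. Apply Theorems 1 and 2.

## 5. Necessity in a fixed space

In this section $E$ is separable, metrizable and not normable. Its topology is then defined by seminorms $p_1\leqslant p_2\leqslant\cdots$ such that $p_{j+1}$ is unbounded on every $p_j$-ball. We may take $p_1$ to dominate any given continuous seminorm. Put $V_j=\{p_j<1/j\}$.

LEMMA 2. *Let $O_j$ be a $p_j$-open subset of $\{p_j<\varepsilon_j\}$, where $\varepsilon_j\downarrow0$. There are countable sets $C_j\subset O_j$, $p_j$-dense in $O_j$, such that $p_{j+1}\geqslant1$ on $C_j$ and $\{0\}\cup\bigcup C_j$ is closed.*

*Proof.* Enumerate a countable base of $p_j$-balls for $O_j$, and choose in the $m$th a point with $p_{j+1}\geqslant m$. These points form a closed set $C_j$. For $i\geqslant j$ we have $C_i\subset\{p_j\leqslant\varepsilon_j\}$, so the union can acquire no new limit point except $0$.

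LEMMA 3. *Suppose $g$ is finite at $0$ and not stepwise Lipschitzian there along $P$. Let $y\in P\cap D_g$ and $z\in E^*$ satisfy $z(y)=1$. For any $K\subset P$, $V$, $N$, $\delta$ and $\Lambda\geqslant1$, there is a witness with $|z(x')|\geqslant\Lambda t$.*

*Proof.* We may suppose $|z|\leqslant\frac12$ on $V$. Put $\varepsilon=1/(4\Lambda)$ and $U=\frac13\varepsilon V$, and fix $\beta\geqslant0$ exceeding $g^\uparrow(0;y)$. Take a witness $(x_0,\alpha_0,t_0,v_0)$ for $K\cup\{y\}$, $N+1$, $M=\beta+1$, and sufficiently small $V'\subset U$ and $\delta'$. Let $t=\varepsilon t_0$.

If $|z(x_0)|\geqslant t_0/4$, then $(x_0,\alpha_0,t,v_0/\varepsilon)$ serves, by the monotonicity noted after (2.1). Otherwise Lemma 1 gives $x'\in x_0+t_0(y+U)$ such that $x'$ and $\alpha'=\alpha_0+\beta t_0$ satisfy the first three conditions of (2.5). Here $|z(x')|\geqslant t_0/4=\Lambda t$.

By (2.3) and monotonicity, some $w\in x_0+t_0v_0+t_0(y+V')$ has $S_t^Ng(w)>\alpha'+t_0$, the operator being formed with $K$ and $V$. Since $w-x'\in3t_0U=tV$, this is the required witness.

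THEOREM 3. *Let $E$ be separable, metrizable and not normable. Let $g$ be finite at $x$ and l.s.c. on $E$ with respect to some continuous seminorm, and let $0\ne y\in P\cap D_g$. If $g$ is not stepwise Lipschitzian at $x$ along $P$, there is a countable closed set $C\subset E$ containing $x$ with*

$$T_C(x)\supset P,\qquad(\psi_C+g)^\uparrow(x;y)=\infty.$$

*Consequently* (1.2) *holds for all l.s.c. $f$ on $E$, finite at $x$ and with $D_f\supset P$, if and only if $g$ is stepwise Lipschitzian at $x$ along $P$.*

*Proof.* Take $x=0$ and $z\in E^*$ with $z(y)=1$. Choose $p_1\geqslant|z|$ so that $g$ is $p_1$-l.s.c. Let $K_1\subset K_2\subset\cdots$ be non-empty finite subsets of $P$ with dense union. Choose $a_j\in(0,1]$ with $a_jy\in V_j$, and put

$$b_j=1+\max_{K_j}|z|,\qquad R_1=3,\qquad R_j=(1+2b_j/a_j)R_{j-1}.$$

Set $\xi_0=1$. For $n=1,2,\dots$ in turn, choose $U_n\in\mathcal N(0)$ with $(1+nb_nR_n)U_n\subset V_n$ and $|z|\leqslant\frac14|\xi_{n-1}|$ on $U_n$. Lemma 3 gives a witness $(x_n,\alpha_n,t_n,v_n)$ for $K_n$, $U_n$, $N=n$, $\delta=1/n$, such that $\xi_n=z(x_n)$ satisfies

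$$|\xi_n|\geqslant2nb_nt_n.$$

The intervals $J_n=\{\xi\mid|\xi-\xi_n|\leqslant\frac12|\xi_n|\}$ are disjoint, omit $0$, and accumulate only at $0$. Write

$$\tau_n=t_n/R_n,\qquad\rho_n=\tau_n/(nb_n),\qquad d_n(w)=|z(w)-\xi_n|.$$

For $1\leqslant j\leqslant n$, let $H_{nj}=\{S_{t_n}^jg>\alpha_n+t_n\}$, the operator being formed with $K_n$ and $U_n$. These sets are $p_1$-open, since lower semicontinuity survives both the supremum in (2.1) and the infimum over the compact set of steps. Define

$$\begin{aligned}G'_{nj}&=\{w\mid w+t_nv_n\in H_{nj},\ d_n(w)<(n+1-j)b_n\rho_n\},\\G''_{nj}&=\{w\in H_{nj}\mid d_n(w)<(n+1-j)b_nt_n\},\\F_j&=\{w\mid z(w)\neq0,\ d_n(w)>R_j\tau_n\text{ for all }n\geqslant j\}.\end{aligned}$$

Let $G_{nj}=G'_{nj}\cup G''_{nj}$, and note that $z(G_{nj})\subset J_n$. With $\varepsilon_j=\frac14|\xi_{j-1}|$, put

$$O_j=\{p_j<\varepsilon_j\}\cap\Bigl(F_j\cup\bigcup_{n\geqslant j}G_{nj}\Bigr).$$

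Each $O_j$ is $p_j$-open and contains $x_n$ for all large $n$. Since $R_j\tau_n\leqslant t_n\leqslant\frac12|\xi_n|$ for $j\leqslant n$, we have for $j\geqslant2$

$$p_j(w)<2\varepsilon_j\ \Rightarrow\ p_{j-1}(w)<\varepsilon_{j-1}\ \text{ and }\ d_{j-1}(w)>R_{j-1}\tau_{j-1}.\tag{5.1}$$

It follows that $O_j\subset O_{j-1}$. Moreover,

$$w\in O_1\cup\{0\},\quad\tau_n\leqslant d_n(w)\leqslant3\tau_n\quad\Rightarrow\quad g(w)>\alpha_n+t_n.\tag{5.2}$$

Indeed, such a point has $z(w)\in J_n$ and lies in neither $F_1$ nor $G'_{n1}$, so it lies in $G''_{n1}$.

We claim that for $j\geqslant2$ there is $\lambda_j>0$ such that, whenever $w\in O_j\cup\{0\}$, $k\in K_j$ and $0<s\leqslant\lambda_j$,

$$w+s(k+u)\in O_{j-1}\quad\text{for some }u\in V_j.\tag{5.3}$$

Choose $\lambda_j$ so that all points of this form have $p_j<2\varepsilon_j$. Then (5.1) applies to them.

Suppose first that $w\in G_{nj}$ and $s\leqslant t_n$ for some $n\geqslant j$. If $w\in G''_{nj}$, the error supplied by (2.3) leads into $G''_{n,j-1}$. If $w\in G'_{nj}$, apply (2.3) at $w+t_nv_n$ to obtain an error $v\in U_n$. For $s\leqslant\rho_n$, the choice $u=v$ leads into $G'_{n,j-1}$. For $s>\rho_n$, the choice

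$$u=v+(t_n/s)v_n\in(1+nb_nR_n)U_n\subset V_n$$

leads into $G''_{n,j-1}$. In each instance $d_n$ grows by at most $b_ns$.

In the remaining case, try $u=\theta y$ with $0\leqslant\theta\leqslant a_j$. The values $z(w+s(k+u))$ fill an interval of length $a_js$. Suppose none of these points lies in $F_{j-1}$. Then, by (5.1) and connectedness, the interval is contained in $[\xi_n-R_{j-1}\tau_n,\ \xi_n+R_{j-1}\tau_n]$ for a single $n\geqslant j$. Hence

$$s\leqslant2R_{j-1}\tau_n/a_j\leqslant t_n,\qquad d_n(w)\leqslant R_{j-1}\tau_n+b_js\leqslant R_j\tau_n.$$

Thus $w\notin F_j$ and $z(w)\in J_n$, which forces $w\in G_{nj}$. This is the case already treated, so (5.3) is proved.

Let $C$ consist of $0$, those $x_n$ that lie in $O_1$, and the sets $C_j$ of Lemma 2. It is countable and closed. For each $j$, the points of $C$ sufficiently near $0$ lie in $O_j\cup\{0\}$. By (5.3) and the density of $C_{j-1}$, for such a point $w$ the set $w+s(k+2V_{j-1})$ meets $C$, whenever $k\in K_j$ and $0<s\leqslant\lambda_j$. Therefore $T_C(0)$ contains every $K_j$, and hence $P$.

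Finally, use in (1.1) the points $(x_n,\alpha_n)$, the lengths $2\tau_n$, and $Y=\{y'\mid|z(y')-1|\leqslant\frac12\}$. By (5.2), the quotients for $\psi_C+g$ are at least $R_n/2\to\infty$. The last assertion of the theorem now follows from Theorem 1.

## 6. Subdifferential regularity

Following [**9**], we call $g$ *subdifferentially regular* at $x$ if

$$g^\uparrow(x;y)=\liminf_{y'\to y,\ t\downarrow0}\frac{g(x+ty')-g(x)}{t}\quad\text{for all }y.$$

For such functions, additional steps and directions bring no gain.

THEOREM 4. *Let $g$ be l.s.c. on a locally convex space $E$ and stepwise Lipschitzian at $x$ along $P$. Suppose that either*

(a) $\operatorname{int}D_g\neq\emptyset$, *or*

(b) *$g$ is subdifferentially regular at $x$.*

*Then $g$ is directionally Lipschitzian at $x$. In case* (b), *also $P\cap\operatorname{int}D_g\neq\emptyset$.*

*Proof.* With the data of (2.4), put $Q=N\operatorname{co}(K\cup\{0\})\subset P$. Applying (2.2) with zero errors, we find that under (2.5)

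$$g(x'+t(v+\kappa))<\alpha'+Mt\quad\text{for some }\kappa\in Q.\tag{6.1}$$

This is a form of the compactly epi-Lipschitzian property of [**3**].

We first show that any $y$ with $y-2Q\subset D_g$ satisfies (1.3). By convexity, $g^\uparrow(x;\cdot)<\beta$ on the polytope $y-2Q$ for some $\beta\geqslant0$. By Lemma 1 and a finite covering, there are $X$ and $\lambda$ such that, for $(w,\alpha)\in X\cap\operatorname{epi}g$, $0<s\leqslant\lambda$ and $\kappa\in Q$, some $u\in\frac12V$ makes (6.1) applicable at $(w+s(y-2\kappa+u),\alpha+s\beta)$. Given $v\in\frac12V$, apply it with $v-u$ in place of $v$. This gives $\kappa'\in Q$ with

$$g(w+s(y+v-2\kappa+\kappa'))\leqslant\alpha+s(\beta+M).\tag{6.2}$$

Let $(x',\alpha')\in\operatorname{epi}g$ be near $(x,g(x))$, and let $t$ and $v$ be small. Put $s_j=2^{-j}t$ and $\kappa_0=0$. Repeated use of (6.2), with $s=s_{j+1}$ and $\kappa=\kappa_j$, produces $\kappa_j\in Q$ such that

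$$g\bigl(x'+(t-s_j)(y+v)+s_j\kappa_j\bigr)\leqslant\alpha'+(t-s_j)(\beta+M).$$

All these points of the epigraph remain in $X$. Lower semicontinuity yields $g(x'+t(y+v))\leqslant\alpha'+t(\beta+M)$, which is (1.3). In case (a), a large multiple of an interior point of $D_g$ serves as $y$.

In case (b), let $L=\operatorname{span}K$. Regularity has the following consequence.

(6.3) If $y_t$ is bounded in $L$ and $g(x+ty_t)<g(x)+Mt$, then every cluster point of $y_t$ as $t\downarrow0$ lies in $D_g$.

Suppose the cone $D_g\cap L$ has no interior relative to $L$. Then some non-zero linear form $z$ on $L$ vanishes on it. Choose $v_0\in V\cap L$ with $a=z(v_0)>0$, and put $b=a+\max_K|z|$.

Start at $x+tv_0$ and take the steps prescribed by (2.2). At a point $w$, choose the error $\pm v_0$ whose sign agrees with that of $z(w-x+sk)$. If $|z(w-x)|=\rho$, the corresponding quantity after the step is at least

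$$(\rho-sb)^++sa\geqslant(a/b)\rho.$$

The final point is therefore $x+ty_t$, with $y_t$ as in (6.3) and $|z(y_t)|\geqslant a(a/b)^N$. This contradicts the choice of $z$.

Hence $D_g\cap L$ has an interior point $y_0$ relative to $L$, which we may take in $V$. By (6.1) at $(x,g(x))$ with $v=-y_0$, and (6.3), some $\kappa\in Q$ has $\kappa-y_0\in D_g$. Then $\kappa\in P$ is also interior to $D_g\cap L$ relative to $L$. A large multiple $y$ of $\kappa$ has $y-2Q\subset D_g$. It satisfies (1.3), and so belongs to $P\cap\operatorname{int}D_g$.

COROLLARY. *Let $g$ be l.s.c. on $E$, finite at $x$, and satisfy* (a) *or* (b)*. Then $g$ is directionally Lipschitzian at $x$ if and only if, on every product $E\times W$,* (1.2) *holds for $\tilde g$ and all l.s.c. $f$ finite at $\bar x$ that satisfy* (1.5) *with it.*

*If $E$ is separable, metrizable and not normable, $g$ is l.s.c. in one continuous seminorm, and $D_g\ne\{0\}$, the equivalence holds with functions $f$ on $E$ alone.*

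*Proof.* If $g$ is directionally Lipschitzian, so is $\tilde g$. Then (1.5) gives (1.4), and Proposition 1 and Theorem 1 apply. Otherwise Theorem 4 shows that $g$ is not stepwise Lipschitzian along $E$. Apply Theorem 2 or Theorem 3 with $P=E$.

For example, let $g$ be the indicator of $\{w\in C^\infty[0,1]\mid w(0)\geqslant0,\ |w(1)|\leqslant w(0)^2\}$. It is subdifferentially regular at $0$, but not directionally Lipschitzian there. The set is the closure of its interior and involves only two linear forms. Nevertheless, (1.2) fails for $g$ and the indicator of some closed set whose tangent cone at $0$ is the whole space.

## 7. Application to minimization

The multiplier rule of [**9**, § 7] covers inequality constraints in every locally convex space. Clarke's rule [**5**, Theorem 1] also covers equations, but is proved in Banach spaces. Among metrizable spaces this restriction cannot be relaxed.

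THEOREM 5. *A metrizable locally convex space $E$ is normable and complete if and only if it has the following property. Whenever $C\subset E$ is closed, $z_0,z_1\in E^*$, and $x$ minimizes $z_0$ on $C\cap\ker z_1$, there exist $\lambda_0\geqslant0$ and $\lambda_1$, not both zero, with*

$$-\lambda_0z_0-\lambda_1z_1\in N_C(x).$$

*Proof.* In Banach spaces the property is a special case of Clarke's rule. For the converse, it suffices to find a closed $C$ with $C\cap\ker z_1=\{0\}$ such that $T_C(0)$ contains a subspace on which $z_0$ and $z_1$ are independent.

Suppose $E$ is not normable. Countably many points exhibit the unboundedness of the members of a countable base at $0$, so $E$ has a closed, separable, non-normable subspace $E_0$. Choose $z_0,z_1$ independent on $E_0$, and seminorms on $E_0$ as in § 5 with $p_1\geqslant|z_1|$. Apply Lemma 2 to $O_j=V_j\setminus\ker z_1$, and let $C=\{0\}\cup\bigcup C_j$. For $y\in E_0$, $w\in C$ near $0$, and small $s>0$, the point $w+sy$ lies in $V_j$, and hence in the $p_j$-closure of $C_j$. Therefore $T_C(0)\supset E_0$.

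Suppose instead that $E$ is normed but incomplete. Write $E=\mathbf R^2\times F$, with $z_0,z_1$ the first two coordinates, and take $\xi$ in the completion of $F$ but not in $F$. Choose $\xi_j\in F$ with $\|\xi_j-\xi\|\leqslant4^{-j}$, $j\geqslant0$. Let $\eta$ be piecewise linear with $\eta(2^{-j})=\xi_j$, constant on $[1,\infty)$, and with $\eta(0)=\xi$. (Paths leaving an incomplete space in this way are a device of Bessaga [**1**].)

The map $(a,b)\mapsto a^2\eta(|b|)$ has Lipschitz constant $O(\rho)$ on the disc of radius $\rho$, as $\rho\downarrow0$. Its graph meets $E$ in the closed set

$$C=\{(a,b,a^2\eta(|b|))\mid b\ne0\}\cup\{0\},$$

which is dense in the graph. Hence $T_C(0)\supset\mathbf R^2\times\{0\}$.

REMARK. Brøndsted and Rockafellar [**4**] found that existence theorems for convex subgradients can fail in Fréchet spaces. The present failure is essentially non-convex, since for convex $C$ multipliers are obtained by separation in $\mathbf R^2$.

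It occurs even for a polynomial constraint. Give $C(\mathbf R)$ the topology of compact convergence, and let

$$C=\{(a,b,u)\in\mathbf R^2\times C(\mathbf R)\mid u(\sigma)[(1-a\sigma)^2+b^2\sigma^2]=1\text{ for all }\sigma\}.$$

Every pair $(a,b)$ with $b\neq0$ occurs in this closed set. On each compact interval, $u$ is a smooth function of $(a,b)$ near $0$. Thus $\pm(1,0,2\sigma)$ and $\pm(0,1,0)$ are tangent at $x=(0,0,1)$. Yet $x$ is the only point of $C$ with $b=0$. It therefore minimizes $a$ subject to this equation, and admits no multipliers.
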